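# The Price of Model Agnosticism in Counterfactual Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric model for a counterfactual density can be assumed, or it can be used only to define a projection. We determine what the second choice costs when the model happens to be correct. If the propensity score is at least $\epsilon$, every smooth $f$-divergence projection has an efficiency bound within a factor $(1+\epsilon)^2/(4\epsilon)$ of the model-based bound. No other smooth target improves this worst-case constant, in any regular model.

If propensity scores approach zero, the cost can be a power of the sample size. For every projection, under every distance, valid confidence sets are limited by the outcome values with the worst overlap. When the model is assumed, overlap matters only at the nodes of the most favorable quadrature rule for the score. We prove upper and lower bounds with matching exponents. For a known propensity score, the upper bound is attained by a confidence set that is valid in finite samples and needs neither trimming nor an outcome regression. For a cosine series with $d$ terms, and overlap that improves with the outcome, the decisive outcome value moves from $0$ to $1/(d+1)$. In a Gaussian probit design, assuming only that the counterfactual marginal is normal multiplies the overlap exponent by $1/(1-\rho^2)$, where $\rho$ is the correlation between the outcome and the selection index. We also derive the exact local power envelope when some outcome values have severely limited overlap.

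## 1 Introduction

A counterfactual density says more about a treatment than a mean does, and a parametric family is a convenient way to report one. The family can play two roles. A *model-based* analyst assumes that it contains the true density. A *model-agnostic* analyst uses it only to define a target, such as the member closest to the truth, and wants valid inference whether or not the family is correct. Kennedy, Balakrishnan and Wasserman (2021), henceforth KBW, develop the second approach for a broad class of distances. Their Remark 3 expresses the hope that the agnostic gives up little when the family is correct. Here we ask how much is given up.

With a direct sample from the density, nothing is: Kullback–Leibler and Hellinger projections attain the Cramér–Rao bound (Beran, 1977). Counterfactual outcomes are different, because some of their values are observed more reliably than others. A correct model lets the analyst rely on the well-observed values. We show that this advantage is a bounded factor under strong overlap, at most $9/8$ in a balanced trial. Under weak overlap it can decide whether root-$n$ inference is possible.

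Later work on counterfactual densities has developed flexible estimators (Melnychuk et al., 2023; Luedtke and Chung, 2024; Kim, 2026). The model-based efficiency bound under strong overlap follows from the general theory of Robins et al. (1994). Our comparison with that bound uses the Kantorovich inequality, as in the comparison of ordinary and generalized least squares (Bloomfield and Watson, 1975; Marshall and Olkin, 1990).

Weak overlap has mostly been studied for means. Khan and Tamer (2010) showed that it can rule out root-$n$ estimation, and Ma and Wang (2020) developed inference for the resulting heavy-tailed estimators. Other results draw on smoothness or structure in the outcome regression (Armstrong and Kolesár, 2021; Mou et al., 2023; Dorn, 2025), or on restrictions on the joint law of outcomes and covariates (Cai et al., 2025). Our model restricts only the *marginal* law of the counterfactual outcome.

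The closest ideas come from selection models. They include worst-case bounds (Manski, 1990), identification from extreme outcomes (D'Haultfœuille and Maurel, 2013), point identification by moment inequalities (Khan and Tamer, 2009), and Gaussian estimation under nonignorable missingness (Ma et al., 2024). To our knowledge, neither the sharp cost of agnosticism nor the optimal rates under a marginal model with weak overlap have been determined before.

Sections 2 and 3 describe the data and the targets. Section 4 gives the sharp constant, the lower bounds on rates, and the power envelope. Section 5 constructs the confidence set and states our main result, Theorem 5. Section 6 works out the Gaussian probit design. Proofs are in the Appendix.

## 2 Setup

Fix a treatment level $a$. Write $Y$ for the real-valued counterfactual outcome $Y^a$, and let $R=\mathbb 1(A=a)$. Under consistency and exchangeability we observe $n$ independent copies of $Z=(X,R,RY)$, where

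$$\mathbb P(R=1\mid X,Y)=\pi(X)\in(0,1].$$

Outcomes under other treatments are omitted. Our procedures do not use them, and our lower bounds hold with their law given $X$ kept fixed.

Together with $\pi$, a law $Q$ of $(X,Y)$ determines the law $Q^n$ of the observed sample. We call the density of $Y$ the *outcome density* of $Q$. The true law is $\mathbb P$, its outcome density is $p$, and $K(dx\mid y)$ is its conditional law of $X$ given $Y$. Sample averages are written $\mathbb P_n$.

For a scalar or vector function $h(Y)$, put $\mu_h(X)=\mathbb E(h\mid X)$. The doubly robust influence function for $\mathbb Eh$ is

$$\phi(h)=\frac R\pi(h-\mu_h)+\mu_h-\mathbb Eh,$$

and its variance is

$$V(h)=\operatorname{var}(h)+\mathbb E\{(1/\pi-1)\operatorname{var}(h\mid X)\}.\tag{1}$$

## 3 Target Parameters

### 3.1 Models

We compare the two analysts at a law where the model is correct. The following is assumed throughout.

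**Assumption 1.** The densities $g_\beta$, $\beta\in\Theta$, are positive on a common interval $\mathcal Y$ and vanish outside it. The set $\Theta\subset\mathbb R^d$ is compact and convex, and $p=g_{\beta_0}$ for an interior point $\beta_0$. The map $\beta\mapsto\sqrt{g_\beta}\in L_2$ is one-to-one, continuous, and continuously differentiable near $\beta_0$. The score $S(Y)$ at $\beta_0$ has nonsingular variance $\mathcal I$. Near $\beta_0$ we have $(1-g_\beta/p)_+\le L\|\beta-\beta_0\|$, where $L(Y)$ has moments of all orders.

This covers the normal family. It also covers the following versions of KBW's Examples 1.1 and 1.2, in which $\mathcal Y=[0,1]$ and $b_j(y)=\sqrt2\cos(j\pi y)$ for $j=1,\dots,d$. (Inside a cosine, $\pi$ is the usual constant.)

**Example 1 (Exponential family).** $g_\beta=\exp\{\beta^\top b-C(\beta)\}$.

**Example 2 (Series).** $g_\beta=1+\beta^\top b$, with $\Theta$ chosen so that $g_\beta>0$.

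### 3.2 Agnostic Targets

An *agnostic target* is any map $T$ from densities to $\mathbb R^d$ with $T(g_\beta)=\beta$ for every $\beta$. Projections under arbitrary distances are examples.

If $T$ is pathwise differentiable at $p$ with gradient $h$, its nonparametric efficiency bound under strong overlap is $V(h)$. Differentiating $T(g_\beta)=\beta$ gives

$$\mathbb E(hS^\top)=I_d.\tag{2}$$

KBW's Theorem 1 identifies $h$ for smooth distances. For an $f$-divergence with $f''(1)>0$, their expression at a correct model is a constant matrix times $S$, so that $h=\mathcal I^{-1}S$. This includes the Kullback–Leibler, $\chi^2$ and Hellinger divergences. For the $L_2$ distance, $h$ is a constant matrix times $pS$.

The model-based analyst may use any $h$ satisfying (2). By Robins et al. (1994), the model-based bound under strong overlap, with $\pi$ known or unknown, is the smallest such variance in the positive semidefinite order:

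$$V_*=\min\{V(h):\mathbb E(hS^\top)=I_d\}.$$

### 3.3 Overlap & Confidence Sets

Under weak overlap, variance bounds can be infinite or misleading, so we compare confidence sets. For this comparison $\pi$ is known; Remark 2 relaxes this. Fix $\alpha\in(0,1/2)$. A sequence of confidence sets $C_n$ is

- *model-valid* if $Q^n(\beta\in C_n)\ge1-\alpha$ for every $\beta$ and every $Q$ with outcome density $g_\beta$;
- *agnostic-valid* for $T$ if $Q^n\{T(q)\in C_n\}\ge1-\alpha$ for every density $q$ and every $Q$ with outcome density $q$.

Let $\mathbb P_\beta(dx,dy)=K(dx\mid y)g_\beta(y)\,dy$. We say that $C_n$ *has rate* $\delta_n$ if its diameter is $O_P(\delta_n)$ under $\mathbb P_{\beta_n}^n$ for every sequence $\beta_n\to\beta_0$. Thus coverage is required everywhere, while width is judged near the true law.

We measure overlap both marginally and at each outcome value:

$$F(t)=\mathbb P\{\pi(X)\le t\},\qquad F_y(t)=\mathbb P\{\pi(X)\le t\mid Y=y\}.$$

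When one of these behaves like $t^\gamma$ near zero, we call $\gamma$ its overlap exponent. Larger exponents mean better overlap. The associated rate is

$$r_n(\gamma)=n^{-\min\{\gamma/(1+\gamma),\,1/2\}}.$$

## 4 Efficiency Theory

### 4.1 Strong Overlap

Let $\kappa(\epsilon)=(1+\epsilon)^2/(4\epsilon)$.

**Theorem 1.** *Let $0<\epsilon\le1$.*

*(a) If $\pi\ge\epsilon$, then $V_*\preceq V(\mathcal I^{-1}S)\preceq\kappa(\epsilon)V_*$.*

*(b) There are a law of $(X,Y)$ with outcome density $p$, and two propensity scores with values in $\{\epsilon,1\}$, with the following property. For every $h$ satisfying (2) and every $u\in\mathbb R^d$,*

$$u^\top V(h)u\ge\kappa(\epsilon)\,u^\top V_*u$$

*under at least one of the two propensity scores.*

*(c) If $h$ satisfies (2) and $h-\mathbb Eh\ne\mathcal I^{-1}S$, then this inequality is strict for some $u$ and some design with outcome density $p$ and $\pi\ge\epsilon$.*

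So the worst-case price of agnosticism is exactly $\kappa(\epsilon)$, whatever the model or its dimension. Smooth $f$-divergences achieve it. A distance with a different gradient, as $L_2$ usually has, is strictly worse in the worst case. In part (b), $h$ may be chosen with knowledge of the joint law of $(X,Y)$. Hence it does not help to let the target depend on that joint law.

**Remark 1.** In a trial with $\pi\equiv\epsilon$, part (a) holds with the constant $\kappa\{1-(1-\epsilon)\rho^2\}$, where $\rho$ is the maximal correlation of $X$ and $Y$. In a balanced trial the price is therefore at most $9/8$, and this bound is sharp. It is at most $49/48$ if $\rho^2\le1/2$.

### 4.2 Weak Overlap

Our remaining lower bounds rest on one construction, in the spirit of Bahadur and Savage (1956). Outcomes of units that are rarely treated can be moved anywhere at little statistical cost.

**Lemma 1.** *Let $Q$ have outcome density $q$. Let $0\le\omega(x,y)\le1$, and put $\bar\omega(y)=\mathbb E_Q(\omega\mid Y=y)$. For every density $q'\ge(1-\bar\omega)q$ there is a law $Q'$, with outcome density $q'$ and the same covariate law as $Q$, such that*

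$$\mathrm{TV}(Q^n,Q'^n)\le n\,\mathbb E_Q(\pi\omega).$$

The bound depends on where mass is removed, and not on where it is added. An agnostic must allow for every density that can be produced in this way. A model-based analyst need only allow for the densities $g_\beta$, and reaching $g_\beta$ requires removing mass *everywhere* that $g_\beta<p$.

**Theorem 2.** *Let $c,\gamma>0$.*

*(a) Suppose $F(t)\ge ct^\gamma$ for $0<t\le1$. If $C_n$ is agnostic-valid for some agnostic target and has rate $\delta_n$, then $\delta_n\gtrsim r_n(\gamma)$.*

*(b) Suppose there is a unit vector $u$ such that, for all small $\delta>0$,*

$$g_{\beta_0+\delta u}(y)<p(y)\quad\Longrightarrow\quad F_y(t)\ge ct^\gamma\ \text{ for }0<t\le1.$$

*If $C_n$ is model-valid and has rate $\delta_n$, then $\delta_n\gtrsim r_n(\gamma)$.*

Part (a) assumes no smoothness of the target. It covers all of KBW's distances, unsmoothed total variation, and any distance designed to downweight poorly observed outcomes. Part (b) needs poor overlap throughout a region on which some direction in the model lowers the density. Section 5 shows that the difference between the two conditions is real.

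### 4.3 One-Sided Information

We next give an exact result at the root-$n$ scale. Let $w(y)=\mathbb E\{1/\pi(X)\mid Y=y\}$ and $B_0=\{y:w(y)<\infty\}$.

**Assumption 2.** We have $\mathbb P(Y\notin B_0)>0$, and $F_y(t)/t\to\infty$ as $t\to0$ for almost every $y\in\mathcal Y\setminus B_0$. For some $c_0\in(0,1/2]$, $\mathbb P(Y\notin B_0\mid X)\ge c_0$ whenever $\pi(X)<c_0$.

In words, some outcome values have severely limited overlap, and units with small propensity scores have a non-negligible chance of those values. Let $\mathcal H$ be the set of bounded functions $h\ge0$ with $0<\mathbb E\{h(Y)/\pi(X)\}<\infty$. Define the *one-sided information*

$$\mathcal I_+(u)=\sup_{h\in\mathcal H}\frac{\{-\mathbb E(h\,u^\top S)\}_+^2}{V(h)},$$

with $\sup\emptyset=0$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let Assumption 2 hold and fix $u\in\mathbb R^d$. Consider sequences of tests whose size, over all laws with outcome density $g_{\beta_0+u/\sqrt n}$, has limit superior at most $\alpha$. The supremum of their limiting powers at $\mathbb P$ is*

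$$\Phi\big\{\mathcal I_+(u)^{1/2}-z_\alpha\big\}.$$

The classical information is the same supremum taken over all $h$ with $0<V(h)<\infty$. The sign constraint appears because the perturbations of Lemma 1 form a cone; see van der Vaart (1989) for information bounds over tangent cones. In general $\mathcal I_+(u)\ne\mathcal I_+(-u)$.

**Example 3.** Take the model $N(\beta,1)$ with $\beta_0=0$. Let $X=(\mathbb 1(Y>y_0),U)$, where $y_0\ge0$ and $U$ is an independent uniform variable. Set $\pi=1$ when $Y>y_0$, and $\pi=U^2$ otherwise.

Then $V(h)=\operatorname{var}(h)$ if $h$ is constant below $y_0$, and $V(h)=\infty$ otherwise. The classical information is therefore that of the censored normal model. It is attained by

$$h(y)=\{y-\mathbb E(Y\mid Y\le y_0)\}\,\mathbb 1(y>y_0)\ge0.$$

Truncating this $h$ shows that $\mathcal I_+(-1)$ equals the classical information. On the other hand $\mathbb E(hY)\ge0$ for every $h\in\mathcal H$, so $\mathcal I_+(1)=0$. At the root-$n$ scale, values below the truth can be excluded with full efficiency, and values above it only with trivial power.

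## 5 Estimation and Inference

### 5.1 Confidence Sets

An inverse-weighted average of a nonnegative function admits a lower confidence bound without any overlap condition. Thomas et al. (2015) use this fact with truncated weights. We use a version that needs no truncation level. Its proof borrows a standard device from the theory of self-normalized sums (Griffin and Kuelbs, 1989; Shao, 1997).

**Lemma 2.** *If $W_1,\dots,W_n$ are independent copies of an integrable $W\ge0$, then for every $x>0$,*

$$\Pr\Big\{\mathbb P_nW-\mathbb EW>8\sqrt{x\,\mathbb P_n(W^2)/n}\Big\}\le3e^{-x}.$$

Enumerate the intervals with rational endpoints as $J_1,J_2,\dots$, and write $G_\beta(J)=\int_Jg_\beta$. Put

$$W_j=\frac{R\,\mathbb 1(Y\in J_j)}{\pi(X)},\qquad x_j=\log\frac{3\cdot2^j}\alpha,\qquad \ell_j=\mathbb P_nW_j-8\sqrt{\frac{x_j\,\mathbb P_n(W_j^2)}n}.$$

The confidence set keeps each parameter value that assigns enough mass to every interval:

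$$\widehat C_n=\{\beta\in\Theta:G_\beta(J_j)\ge\ell_j\text{ for all }j\}.$$

Only finitely many constraints matter, because $\ell_j\le0$ once $64x_j\ge n$.

Call a set $B\subset\mathcal Y$ *determining* if $\mathbb P(Y\in B,\ u^\top S<0)>0$ for every $u\ne0$. That is, every direction in the model lowers the density somewhere in $B$.

**Theorem 4.** *The set $\widehat C_n$ is model-valid. Suppose that $F_y(t)\le Ct^\gamma$ for all $0<t\le1$ and all $y$ in some open determining set, where $\gamma>0$ and $\gamma\ne1$. Then $\widehat C_n$ has rate $r_n(\gamma)$.*

The procedure is not told the determining set or the exponent. Outside that set, overlap may be arbitrarily poor.

**Remark 2.** An upper bound on the propensity score is enough. Suppose an independent sample gives $\bar\pi$, with $\bar\pi\ge\pi$ everywhere with probability at least $1-\alpha'$. Using $\bar\pi$ in place of $\pi$ gives coverage at least $1-\alpha-\alpha'$. On the event $\bar\pi\ge\pi$, and provided $\mathbb E_{\beta_n}(1-\pi/\bar\pi)\to0$, this expectation is added to the rate.

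### 5.2 Optimal Rates

Theorems 2 and 4 match when the overlap exponent varies continuously with the outcome.

**Assumption 3.** We have $\mathcal Y=[0,1]$, and $g_\beta(y)$ and $\partial g_\beta(y)/\partial\beta$ are jointly continuous. As $t\to0$, $\log F_y(t)/\log t\to\gamma(y)$ uniformly in $y$, where $\gamma(\cdot)$ is continuous and positive.

Any such function $\gamma(\cdot)$ can occur: take $\pi(X)=X$ and $X\mid Y=y\sim\mathrm{Beta}\{\gamma(y),1\}$.

A *quadrature rule for the score* is a probability measure $\lambda$ on $[0,1]$ with $\int S\,d\lambda=0$. The law of $Y$ is one such rule, and by Carathéodory's theorem there are others with at most $d+1$ atoms. Define

$$\gamma_{\min}=\min_y\gamma(y),\qquad \gamma_*=\sup_\lambda\ \min_{y\in\operatorname{supp}\lambda}\gamma(y),$$

where the supremum is over all such rules. Call the model *nondegenerate* if every neighborhood in $[0,1]$ of the support of every rule is determining.

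**Theorem 5.** *Let Assumption 3 hold and let the model be nondegenerate. For every $\zeta>0$:*

*(a) no agnostic-valid procedure, for any target, has rate $r_n(\gamma_{\min})\,n^{-\zeta}$;*

*(b) no model-valid procedure has rate $r_n(\gamma_*)\,n^{-\zeta}$;*

*(c) $\widehat C_n$ has rate $r_n(\gamma_*)\,n^{\zeta}$, and it has rate $n^{-1/2}$ if $\gamma_*>1$.*

In effect, a correct model lets the analyst replace the outcome distribution by its most favorable quadrature rule. If overlap is the same at all outcome values, the exponent does not improve. If $\gamma_{\min}<1<\gamma_*$, valid root-$n$ inference is possible under the model and impossible for every projection onto it.

**Corollary 1.** *Let Assumption 3 hold.*

*(a) Examples 1 and 2 are nondegenerate. Their Kullback–Leibler and $L_2$ projections, respectively, admit agnostic-valid sets with rate $r_n(\gamma_{\min})n^\zeta$ for every $\zeta>0$.*

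*(b) Suppose $\gamma(\cdot)$ is nondecreasing, so that $\gamma_{\min}=\gamma(0)$. In Example 2, for every $\beta_0$,*

$$\gamma_*=\gamma\Big(\frac1{d+1}\Big).$$

*In Example 1 with $d=2k-1$, we have $\gamma_*=\gamma(y_1)$, where $\cos(\pi y_1)$ is the largest node of the $k$-point Gauss rule for the law of $\cos(\pi Y)$.*

KBW's data analysis uses a series with four terms. In the setting of part (b), that model permits root-$n$ inference as soon as $\gamma(0.2)>1$, however small $\gamma(0)$ is. The advantage disappears as $d$ grows.

**Remark 3.** The classical efficiency bound does not detect this threshold. In either example, suppose $\max_y\gamma(y)>1$, and let $J$ be a nondegenerate closed interval on which $\gamma>1$. Then $h=\{\mathbb E(SS^\top\mathbb 1_J)\}^{-1}S\mathbb 1_J$ satisfies (2) and has finite $V(h)$. So when $\gamma_*<1<\max_y\gamma(y)$, the model-based variance bound is finite, yet no valid confidence set has rate $n^{-1/2}$.

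## 6 Illustration

We apply the results to a standard selection design with an unbounded outcome. Let $(X,Y)$ be standard bivariate normal with correlation $\rho\in(-1,1)$, and let $\pi(x)=\Phi(\sigma x)$ with $\sigma>0$. The model says that $Y$ is normal with unknown mean and variance. It does not say that $(X,Y)$ is jointly normal, or that the regression of $Y$ on $X$ is linear or smooth.

**Corollary 2.** *In this design, conclusions (a)–(c) of Theorem 5 hold with*

$$\gamma_{\min}\ \text{ replaced by }\ \frac1{\sigma^2},\qquad\gamma_*\ \text{ replaced by }\ \frac1{\sigma^2(1-\rho^2)}.$$

For $\sigma^2=2$ the rates are as follows, up to factors $n^{o(1)}$.

| $\rho^2$ | Lower bound for every projection | Optimal model-based rate |
|---|---|---|
| $0$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $1/4$ | $n^{-1/3}$ | $n^{-2/5}$ |
| above $1/2$ | $n^{-1/3}$ | $n^{-1/2}$ |

Here the rarely treated units tend to have extreme outcomes. An agnostic cannot exclude the possibility that their outcomes are central. The model-based analyst can, because the other units already supply almost all of the central mass that a normal density allows.

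## 7 Discussion

The hope that agnosticism costs little is justified in balanced experiments, where $f$-divergence projections have at most 12.5% more variance. The worst-case cost grows like $1/(4\epsilon)$ as overlap weakens. Without a lower bound on the propensity score it can change the rate. These gains require a correct model, and Theorem 2(a) shows that no choice of distance recovers them.

Our results have limits. Outside the root-$n$ regime, Theorem 5 determines rates only up to factors $n^{o(1)}$. The weak-overlap upper bounds need a known propensity score or an upper bound on it, and we have not proved doubly robust versions. The constant in Lemma 2 is conservative. The tests in Theorem 3 are asymptotically valid under every null law, but they use knowledge of $\mathbb P$ to approach the envelope. Assumption 2 also excludes the design of Section 6, whose exact envelope we have not determined.

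## A Appendix: Proofs

### A.1 Proof of Theorem 1 and Remark 1

Reparametrize so that $\mathcal I=I_d$, and center every $h$.

*(a)* By (1), $V(h)=\langle h,\Gamma h\rangle$ for a self-adjoint operator $\Gamma$ on the mean-zero functions in $L_2(p)$. Its spectrum lies in $[m,M]=[1,1/\epsilon]$.

Let $N=\mathbb E\{(\Gamma^{-1}S)S^\top\}$ and $h_*=N^{-1}\Gamma^{-1}S$. Then $h_*$ satisfies (2). For any other solution $h$, the difference $h-h_*$ is orthogonal to $S$, and hence to $\Gamma h_*$. Therefore $V_*=V(h_*)=N^{-1}$.

Since $x+Mm/x\le M+m$ on $[m,M]$,

$$V(S)\preceq(M+m)I_d-MmN\preceq\frac{(M+m)^2}{4Mm}N^{-1}=\kappa(m/M)\,V_*.$$

The second step is the arithmetic–geometric mean inequality, applied at each eigenvalue of $N$.

*(b)* The law of $Y$ has no atoms. By Lyapunov's convexity theorem, every integrable vector function $k$ admits a set $H$ with $\mathbb E(k\mathbb 1_H)=\mathbb Ek/2$. Apply this to $k=(1,S,SS^\top)$, and put

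$$X=\mathbb 1(Y\in H),\qquad\pi_1=\epsilon^X,\qquad\pi_2=\epsilon^{1-X}.$$

Because $X$ is a function of $Y$, we have $\Gamma h=h+(1/\pi-1)(h-\mu_h)$. Since $\mathbb E(S\mid X)=0$, it follows that $\Gamma(\pi S)=S$. Thus $V_*=2I_d/(1+\epsilon)$ under both propensity scores.

If $h$ satisfies (2), so does $h-\mu_h$. Cauchy–Schwarz then gives $\mathbb E\operatorname{var}(h\mid X)\succeq I_d$. Writing $V_i$ for (1) under $\pi_i$,

$$\frac{V_1(h)+V_2(h)}2=\operatorname{var}(h)+\frac{1-\epsilon}{2\epsilon}\,\mathbb E\operatorname{var}(h\mid X)\succeq\frac{1+\epsilon}{2\epsilon}I_d=\kappa(\epsilon)V_*.$$

*(c)* Include $h$ and $hh^\top$ in $k$. Then $V_1(h)=\frac{1+\epsilon}{2\epsilon}\operatorname{var}(h)$. By (2), $\operatorname{var}(h)=I_d+\operatorname{var}(h-S)$, and the last term is nonzero.

*Remark 1.* We have $\mathbb E\operatorname{var}(h\mid X)\ge(1-\rho^2)\operatorname{var}(h)$. So in (a) we may take $m/M=1-(1-\epsilon)\rho^2$.

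For sharpness, let $X$ record the cell containing $Y$ in a partition made of $H^c$ and finitely many subsets of $H$. Then $\Pi=\mathbb E(\cdot\mid X)$ is an orthogonal projection, and $\Gamma=\Pi+(1-\Pi)/\epsilon$. Refining the partition gives $\Pi S\to S\mathbb 1_H$. Hence $V(S)\to\frac{1+\epsilon}{2\epsilon}I_d$ and $N\to\frac{1+\epsilon}2I_d$, so the ratio tends to $\kappa(\epsilon)$. ∎

### A.2 Proof of Lemma 1

The nonnegative function $q'-(1-\bar\omega)q$ has integral $\mathbb E_Q\omega$. If this is zero, take $Q'=Q$.

Otherwise draw $(X,Y)$ from $Q$. With probability $\omega(X,Y)$, replace $Y$ by an independent draw from the normalization of that function. The resulting law $Q'$ has outcome density $q'$. Use the same $R$ for both versions. The observed data then differ only if $Y$ was replaced and $R=1$, an event of probability $\mathbb E_Q(\pi\omega)$. A union bound over the sample finishes the proof. ∎

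### A.3 Proof of Theorem 2

Put $\eta=(1-2\alpha)/2$. Suppose $C_n$ covers $\theta$ under $Q$ and $\theta'$ under $Q'$, each with probability at least $1-\alpha$. If $\mathrm{TV}(Q^n,Q'^n)\le\eta$, then

$$Q^n\{\operatorname{diam}C_n\ge\|\theta-\theta'\|\}\ge\eta.\tag{3}$$

Apply this to $\mathbb P$ and $\mathbb P_{\beta_0+v/\sqrt n}$ for a small fixed $v\ne0$. Their Hellinger distance is $O(\|v\|/\sqrt n)$, so $\delta_n\gtrsim n^{-1/2}$ in both parts. It remains to show that $\delta_n\gtrsim n^{-\gamma/(1+\gamma)}$.

*(a)* Define $t$ by $nct^{1+\gamma}=\eta$, and set

$$m=ct^\gamma/2,\qquad\omega=m\,\mathbb 1(\pi\le t)/F(t).$$

Then $\omega\le1/2$ and $\mathbb E\omega=m$. By Assumption 1 there is $\beta'_n$ with $\|\beta'_n-\beta_0\|\asymp m$ and $\int(g_{\beta'_n}-p)_+\le m$.

The function $\bar\omega$ is the same under $\mathbb P$ and $\mathbb P_{\beta'_n}$, because they share $K$. Moreover,

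$$\int(1-\bar\omega)\max(p,g_{\beta'_n})\le(1-m)+m=1.$$

Let $q'$ be this integrand, normalized to be a density. Then $q'$ dominates both $(1-\bar\omega)p$ and $(1-\bar\omega)g_{\beta'_n}$.

Under either law, $\mathbb E(\pi\omega)\le2tm=\eta/n$. By Lemma 1, each of $\mathbb P^n$ and $\mathbb P^n_{\beta'_n}$ is therefore within $\eta$ of the sample law of some $Q'$ with outcome density $q'$.

The point $T(q')$ lies at distance at least $\|\beta'_n-\beta_0\|/2$ from one of $\beta_0$ and $\beta'_n$. Call that one $\beta_n$. By (3), under $\mathbb P^n_{\beta_n}$ the diameter is at least a constant times $m\asymp n^{-\gamma/(1+\gamma)}$, with probability at least $\eta$.

*(b)* Let $e=(1-g_{\beta_0+\delta u}/p)_+$. Where $e(y)>0$, put $t_y=\min\{1,(e(y)/c)^{1/\gamma}\}$, so that $F_y(t_y)\ge e(y)$, and define

$$\omega(x,y)=e(y)\,\mathbb 1\{\pi(x)\le t_y\}/F_y(t_y).$$

Elsewhere put $\omega=0$. Then $\bar\omega=e$ and $(1-e)p\le g_{\beta_0+\delta u}$. By Assumption 1,

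$$\mathbb E(\pi\omega)\le c^{-1/\gamma}\,\mathbb E\{e(Y)^{1+1/\gamma}\}\lesssim\delta^{1+1/\gamma}.$$

Take $\delta$ to be a small multiple of $n^{-\gamma/(1+\gamma)}$. Apply Lemma 1 with $q'=g_{\beta_0+\delta u}$, and then (3). ∎

### A.4 Proof of Theorem 3

Write $s=u^\top S$ and $\beta_n=\beta_0+u/\sqrt n$. For a function $v(X,Y)$ let $\mathcal Av=\mathbb E(v\mid Z)$. Unmarked norms are those of $L_2(\mathbb P)$.

*Step 1: tests.* Fix $h\in\mathcal H$. It is nonzero and vanishes almost everywhere off $B_0$, so $V(h)>0$. Also $V(h)\le\mathbb E(h^2/\pi)<\infty$. Take a bounded version of $\mu_h$.

Since $h/\pi$ is integrable, there are $t_n\to0$ with

$$\sqrt n\,t_n\to\infty,\qquad\sqrt n\,t_n\,\mathbb E\{(h/\pi)\mathbb 1(\pi\le t_n)\}\to0.$$

Let $\psi_n=\mathbb 1(\pi>t_n)\{R(h-\mu_h)/\pi+\mu_h\}$, and let $\hat\sigma_n^2$ be its sample variance. Reject when

$$\sqrt n\Big(\mathbb P_n\psi_n-\int hg_{\beta_n}\Big)>z_\alpha\max\{\hat\sigma_n,V(h)^{1/2}\}.$$

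Take any sequence of null laws $Q_n$. Because $h\ge0$,

$$\mathbb E_{Q_n}\psi_n=\mathbb E_{Q_n}\{h\mathbb 1(\pi>t_n)\}\le\int hg_{\beta_n}.$$

Pass to a subsequence along which $\sigma_n^2=\operatorname{var}_{Q_n}(\psi_n)$ converges in $[0,\infty]$. If the limit is zero, the rejection probability tends to zero by Chebyshev's inequality. Otherwise $\|\psi_n\|_\infty=o(\sqrt n\sigma_n)$, which gives both Lindeberg's condition and $\hat\sigma_n/\sigma_n\to1$. So the asymptotic size is at most $\alpha$.

Under $\mathbb P$, we have $\psi_n\to\phi(h)+\mathbb Eh$ in $L_2$. The choice of $t_n$ gives $\sqrt n(\mathbb E\psi_n-\int hg_{\beta_n})\to-\mathbb E(hs)$. The power therefore tends to $\Phi\{-\mathbb E(hs)/V(h)^{1/2}-z_\alpha\}$. These tests, together with the trivial randomized test, approach the stated envelope.

*Step 2: bounds on power.* Let $\mathcal N$ be the convex cone of bounded mean-zero functions $\nu(Y)$ such that $F_y(t)/t\to\infty$ uniformly on $\{\nu<0\}$. Let $\mathcal T$ be the linear space of bounded $\tau(x,y)$ with $\int\tau(x,y)K(dx\mid y)=0$ for all $y$.

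Fix $\nu\in\mathcal N$ and $\tau\in\mathcal T$. For large $n$ define

$$q_n=g_{\beta_n}\Big(1-\frac{\nu_+-\theta_n\nu_-}{\sqrt n}\Big),\qquad Q_n(dx,dy)=\Big(1+\frac\tau{\sqrt n}\Big)K(dx\mid y)\,q_n(y)\,dy,$$

where $\theta_n\to1$ is chosen to make $q_n$ a density. This sequence is differentiable in quadratic mean at $\mathbb P$, with score $s-\nu+\tau$.

Passing to the observed data preserves differentiability in quadratic mean and replaces the score by its conditional expectation. The log likelihood ratio is then asymptotically $N(-v^2/2,v^2)$ under $\mathbb P$, with $v=\|\mathcal A(s-\nu+\tau)\|$ (van der Vaart, 1998, Lemmas 25.34 and 25.14).

Next we move $Q_n$ into the null hypothesis. Let $M=2\|\nu\|_\infty$ and fix $\zeta>0$. For large $n$, uniformly on $\{\nu<0\}$,

$$Q_n(\pi\le\zeta/\sqrt n\mid Y=y)\ge\tfrac12F_y(\zeta/\sqrt n)\ge M/\sqrt n.$$

So there is $\omega$, supported on $\{\pi\le\zeta/\sqrt n\}$, with $\bar\omega=M\,\mathbb 1(\nu<0)/\sqrt n$ under $Q_n$. Then $(1-\bar\omega)q_n\le g_{\beta_n}$. By Lemma 1, $Q_n^n$ is within $\zeta M$ in total variation of a null sample law.

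Since $\zeta$ is arbitrary, every test sequence in the theorem has asymptotic level at most $\alpha$ under $Q_n^n$. By the Neyman–Pearson lemma, its limiting power at $\mathbb P$ is at most $\Phi(v-z_\alpha)$.

*Step 3: duality.* It remains to show that $\inf_{\nu,\tau}v\le\mathcal I_+(u)^{1/2}$. Let $\mathcal C$ be the closure of the convex cone $\{\mathcal A(\nu-\tau):\nu\in\mathcal N,\tau\in\mathcal T\}$, and put $\xi=\operatorname{Proj}_{\mathcal C}(\mathcal As)-\mathcal As$. Then $\|\xi\|$ is the infimum in question, and we may assume $\xi\ne0$. By the properties of projection onto a cone,

$$\langle\xi,c\rangle\ge0\ \text{ for all }c\in\mathcal C,\qquad\langle\xi,\mathcal As\rangle=-\|\xi\|^2.$$

Let $k=\mathbb E(\xi\mid X,Y)$. It is orthogonal to $\mathcal T$, so it is a function of $Y$ alone. It also satisfies $\mathbb E(k\nu)\ge0$ for all $\nu\in\mathcal N$.

Take $\nu=\mathbb 1_{D}/\mathbb P(Y\in D)-\mathbb 1_{D'}/\mathbb P(Y\in D')$. Here $D$ is any set of positive probability, and $D'\subset B_0^c$ is a set of positive probability on which $F_y(t)/t\to\infty$ uniformly. By Egorov's theorem, such sets $D'$ exhaust $B_0^c$ up to a null set. It follows that $k$ equals a constant $k_0$ on $B_0^c$, and that $h=k-k_0\ge0$.

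The variable $\xi-k_0$ is a function of $Z$ whose conditional mean given $(X,Y)$ is $h(Y)$. It therefore equals $Rh/\pi+(1-R/\pi)m(X)$, where $m(X)$ is its value when $R=0$. Since $\mathbb E\xi=0$,

$$-\mathbb E(hs)=\|\xi\|^2=\operatorname{var}(h)+\mathbb E\{(1/\pi-1)(h-m)^2\}\ge V(h).$$

In particular $h$ is not constant, and $-\mathbb E(hs)/V(h)^{1/2}\ge\|\xi\|$.

Finally we approximate $h$ from $\mathcal H$. Since $h$ vanishes off $B_0$, Cauchy–Schwarz and Assumption 2 give $\operatorname{var}(h\mid X)\ge c_0\,\mathbb E(h^2\mid X)$ on $\{\pi<c_0\}$. Hence $\mathbb E(h^2/\pi)<\infty$.

The functions $h_j=h\,\mathbb 1(h\le j,\ w\le j)$ belong to $\mathcal H$ for large $j$, and

$$\operatorname{var}(h-h_j)\le V(h-h_j)\le\mathbb E\{(h-h_j)^2/\pi\}\to0.$$

As $V^{1/2}$ is a seminorm, this gives $\mathcal I_+(u)^{1/2}\ge\|\xi\|$. ∎

### A.5 Proof of Lemma 2

Put $k=8x$ and $D=(\sum_iW_i^2)^{1/2}$. The continuous function $M\mapsto n\,\mathbb E\min(W/M,1)^2$ decreases from $n\Pr(W>0)$ to zero. If $n\Pr(W>0)>k$, choose $M>0$ at which it equals $k$. Otherwise set $M=0$.

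In both cases $N=\#\{i:W_i>M\}$ has mean at most $k$. By Chernoff's bound, $N<2k$ outside an event of probability $e^{-k/3}$. Cauchy–Schwarz then gives

$$\sum_i(W_i-M)_+\le\sqrt{2k}\,D.$$

This proves the result when $M=0$.

When $M>0$, let $U_i=\min(W_i/M,1)$. Chernoff's bound gives $\sum_iU_i^2\ge k/2$ outside an event of probability $e^{-k/8}$, and then $M\le D\sqrt{2/k}$. Bernstein's inequality gives $\sum_i(U_i-\mathbb EU_i)\le k$ outside an event of probability $e^{-3k/8}$. Together these imply

$$\sum_i\min(W_i,M)-n\,\mathbb EW\le Mk\le\sqrt{2k}\,D.$$

Adding the two displays gives $\sum_iW_i-n\,\mathbb EW\le8\sqrt x\,D$ with probability at least $1-3e^{-x}$. ∎

### A.6 Proof of Theorem 4 and Remark 2

*Validity.* Under any law with outcome density $g_\beta$, we have $\mathbb EW_j=G_\beta(J_j)$. By Lemma 2, constraint $j$ fails with probability at most $\alpha2^{-j}$. Now sum over $j$.

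*A moment bound.* Suppose $0\le W\le R\,k(Y)/\pi(X)$ with $0\le k\le1$. Split $W$ according to whether $\pi\le t$. Using first moments for one part and second moments for the other,

$$\mathbb E|\mathbb P_nW-\mathbb EW|+\mathbb E\sqrt{\frac{\mathbb P_n(W^2)}n}\le3\,\mathbb E\{k\mathbb 1(\pi\le t)\}+2\sqrt{\frac{\mathbb E\{k\mathbb 1(\pi>t)/\pi\}}n}.\tag{4}$$

From now on we work under $\mathbb P_{\beta_n}$, where $\beta_n\to\beta_0$.

*Consistency.* For fixed $t$, the right side of (4) is at most $3F(t)+o(1)$. Also $F(t)\to0$ as $t\to0$, because $\pi>0$. So $\ell_j\to G_{\beta_0}(J_j)$ in probability for each $j$.

For every $\beta\ne\beta_0$ there is $j$ with $G_\beta(J_j)<G_{\beta_0}(J_j)$. Otherwise $g_\beta\ge p$ almost everywhere, which would force $g_\beta=p$. By continuity and compactness, finitely many intervals achieve this, with a uniform margin, outside any open neighborhood of $\beta_0$. Thus $\widehat C_n$ lies in that neighborhood with probability tending to one.

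*Rate.* Let $B$ be the open determining set. By Lebesgue's differentiation theorem, each unit vector $u$ has an interval $J_j\subset B$ with $u^\top\int_{J_j}Sp<0$. By compactness of the sphere, a finite set $\mathcal J$ of indices serves for all $u$, with a uniform margin.

The maps $\beta\mapsto G_\beta(J_j)$ are continuously differentiable near $\beta_0$, with gradient $\int_{J_j}Sp$ at $\beta_0$. So there is $c>0$ such that, for $\beta$ near $\beta_0$ and large $n$,

$$\max_{j\in\mathcal J}\{G_{\beta_n}(J_j)-G_\beta(J_j)\}\ge c\|\beta-\beta_n\|.$$

With probability tending to one, every $\beta\in\widehat C_n$ therefore satisfies

$$c\|\beta-\beta_n\|\le\max_{j\in\mathcal J}\{G_{\beta_n}(J_j)-\ell_j\}.\tag{5}$$

Take $k=\mathbb 1_{J_j}$ with $j\in\mathcal J$. The first expectation on the right of (4) is at most $Ct^\gamma$. Summing over dyadic ranges of $\pi$ shows that the second is $O(1+t^{\gamma-1})$. With $t=n^{-1/(1+\gamma)}$, the right side of (5) is $O_P\{r_n(\gamma)\}$.

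*Remark 2.* Condition on $\bar\pi\ge\pi$. Replacing $\pi$ by $\bar\pi$ lowers each $\mathbb EW_j$ by an amount between $0$ and $\mathbb E(1-\pi/\bar\pi)$. Validity and (4) are unaffected, and this amount is added to the bound on (5). ∎

### A.7 Proof of Theorem 5

Fix $\eta>0$. By uniform convergence and monotonicity in $t$, there are $c,C>0$ with

$$ct^{\gamma(y)+\eta}\le F_y(t)\le Ct^{\gamma(y)-\eta}\qquad\text{for all }y\in[0,1],\ 0<t\le1.$$

*(a)* Integrating over a neighborhood of a minimizer of $\gamma(\cdot)$ gives $F(t)\gtrsim t^{\gamma_{\min}+2\eta}$. Apply Theorem 2(a).

*(b)* The compact set $E=\{y:\gamma(y)\ge\gamma_*+\eta\}$ supports no quadrature rule, so zero is not in the convex hull of $S(E)$. Hence some unit vector $u$ has $u^\top S>0$ on $E$. If $E$ is empty, any $u$ will do.

By joint continuity, $g_{\beta_0+\delta u}>p$ on $E$ for all small $\delta>0$. Thus $g_{\beta_0+\delta u}(y)<p(y)$ implies $y\notin E$, and then $F_y(t)\ge ct^{\gamma_*+2\eta}$. Apply Theorem 2(b).

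*(c)* The set $\{y:\gamma(y)>\gamma_*-\eta\}$ is a neighborhood of the support of some rule, so it is determining. It remains so after removing the points $0$ and $1$. Theorem 4 then applies with exponent $\gamma_*-2\eta$, for all small $\eta$.

The exponent of $r_n(\gamma)$ is continuous in $\gamma$, so taking $\eta$ small proves all three claims. ∎

### A.8 Proof of Corollary 1

The polynomial arguments below are the classical ones of Chebyshev and Markov (Karlin and Studden, 1966).

Put $x=\cos(\pi y)$. The functions $1,b_1,\dots,b_d$ span the polynomials in $x$ of degree at most $d$. Let the *reference density* be $p$ in Example 1 and the uniform density in Example 2. Call a probability measure *exact* if it integrates these polynomials as the reference density does.

In Example 1, $S=b-\mathbb Eb$, so the quadrature rules for the score are the exact measures. In Example 2, $S=b/p$, and reweighting by $1/p$ matches rules with exact measures having the same support. In both examples, for $u\ne0$, $u^\top S$ has the sign of a nonzero polynomial $P_u$ of degree at most $d$ with reference mean zero.

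For a finite set $E\subset[-1,1]$ define

$$U_E(x)=\prod_{z\in E,\ |z|<1}(x-z)^2\prod_{z\in E,\ |z|=1}(1-zx).$$

This polynomial is nonnegative on $[-1,1]$, vanishes on $E$, and has positive reference mean.

*(a)* Suppose $P_u\ge0$ on a neighborhood of the support $E$ of an exact measure. Its integral is zero, so it vanishes on $E$, to even order at interior points. Thus $E$ is finite and $\deg U_E\le d$. Exactness now forces the reference mean of $U_E$ to be zero, a contradiction. This proves nondegeneracy.

The two projections minimize $C(\beta)-\beta^\top\mathbb Eb$ and $\|\beta\|^2/2-\beta^\top\mathbb Eb$ over $\Theta$. Both criteria are strongly convex there, so both projections are Lipschitz functions of $\mathbb Eb$.

Apply Lemma 2, at level $\alpha/(2d)$, to each variable $R\{\sqrt2\pm b_j(Y)\}/\pi(X)$. This gives a confidence rectangle for $\mathbb Eb$ that is valid under every law. By (4) it has rate $r_n(\gamma_{\min})n^\zeta$, and so does its image under the projection.

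*(b)* In Example 2, give equal weight to the points $y=(2i+1)/(d+1)$, $i=0,\dots,d$, and reflect those above $1$ by $y\mapsto2-y$. Summing roots of unity shows that this measure is exact. Its smallest $y$-node is $y_1=1/(d+1)$. In Example 1 use the Gauss rule, which is exact for degree $2k-1=d$. In both cases $\gamma_*\ge\gamma(y_1)$.

Let $x_1=\cos(\pi y_1)$, and let $E$ be the set of remaining $x$-nodes. For odd $d$, it consists of $(d-1)/2$ interior points. For even $d$, it consists of $d/2-1$ interior points and the endpoint $-1$. Hence $\deg U_E=d-1$.

The polynomial $(x_1-x)U_E$ has degree $d$ and vanishes at every node, so its reference mean is zero. Suppose an exact measure were supported in $\{y>y_1\}$. There $x_1-x>0$, so that measure would give $U_E$ integral zero, which is impossible. Every exact measure thus has a support point in $[0,y_1]$, and $\gamma_*\le\gamma(y_1)$. ∎

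### A.9 Proof of Corollary 2

By symmetry assume $\rho\ge0$. We have

$$F(t)=\Phi\Big\{\frac{\Phi^{-1}(t)}\sigma\Big\},\qquad F_y(t)=\Phi\Big\{\frac{\Phi^{-1}(t)/\sigma-\rho y}{\sqrt{1-\rho^2}}\Big\}.$$

Since $\log\Phi(-x)\sim-x^2/2$, it follows that $F(t)=t^{1/\sigma^2+o(1)}$. Likewise $F_y(t)=t^{1/\{\sigma^2(1-\rho^2)\}+o(1)}$, uniformly over bounded sets of $y$. Conclusion (a) now follows from Theorem 2(a).

For (b), increase the mean by $\delta\le2$. This lowers the density only where $y<\delta/2\le1$, and there $F_y\ge F_1$. Theorem 2(b) therefore applies with any exponent above $1/\{\sigma^2(1-\rho^2)\}$.

For (c), the scores are the functions $u_1y+u_2(y^2-1)$. If $u_1\ne0$, such a function is negative at $1$ or at $-1$. If $u_1=0$ and $u_2\ne0$, it is negative at $0$ or at $3/2$. So $(-2,2)$ is determining, and Theorem 4 applies with any positive exponent, other than $1$, below $1/\{\sigma^2(1-\rho^2)\}$. ∎
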